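# A Short Convergence Proof for FedProx-based Parameter-free Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-page proof of the convergence theorem for FedProxLoD and FedProxWLoD, two parameter-free Federated Learning (FL) algorithms. The original proof passes through ten lemmas, including a client-drift estimate and an imported lemma on increasing sequences. Ours bounds the mean optimal value of the client subproblems from both sides, and then shows that a bounded potential grows geometrically at a rate proportional to the error. It covers both algorithms and both of their outputs at once. It also proves more: the $G$-Lipschitz assumption is unnecessary, and the leading term of the rate improves from $\widetilde{\mathcal O}(\sqrt{\zeta G}D_0/\sqrt T)$ to $\widetilde{\mathcal O}(\zeta D_0/\sqrt T)$, where $\zeta$ measures data heterogeneity.

## 1 Introduction

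In FedProx (Li et al., 2020), every client takes a proximal step on its own loss and the server averages the results. A good proximal weight depends on the distance to a solution and on how much the clients differ, and neither is known in advance. It is therefore useful to have rules that set the weight automatically, with guarantees that are easy to verify.

On a single node, DoG (Ivgi et al., 2023) and DoWG (Khaled et al., 2023) replace the unknown distance by the distance traveled so far. Related methods include bisection (Carmon & Hinder, 2022), D-Adaptation (Defazio & Mishchenko, 2023) and DADA (Moshtaghifar et al., 2025).

For FL, *FedProx-based Heterogeneity-aware Parameter-free Federated Learning* (Anonymous; hereafter the *source paper*) introduced the analogues FedProxLoD and FedProxWLoD. Its main theorem gives the rate $\widetilde{\mathcal O}(\sqrt{\zeta G}D_0/\sqrt T)$ for convex losses. The algorithms, the averaging weights and the theorem are due to that paper, and its proof is the only earlier one we know. Table 1 compares that proof with ours.

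Table 1: Comparison of proofs. Lemma numbers in the middle column refer to the source paper.

| Task | Source paper | This work |
|---|---|---|
| Progress in one round | Lemmas 2, 8 | Upper bound in Lemma 1 |
| Client drift | Lemma 10 (auxiliary gradient descent, Hessians, a limit) | Not needed |
| Loss difference | Lemma 11: $\Delta\le\zeta G$ | Lower bound in Lemma 1: $\Delta\le\zeta^2/2$ |
| Sum over rounds | Lemmas 3, 5, 9, 12 (summation by parts) | Direct telescoping |
| Finding a good round | Lemmas 4 (imported), 13 | A one-step recursion |
| The two algorithms | Separate calculations | One calculation |

The contributions are as follows.

**A loss-difference bound without client drift (in Section 4).** We never estimate how far apart the client iterates are. The proximal term already present in the loss difference absorbs the effect of heterogeneity. This step also removes $G$ from the rate.

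**A potential argument in place of the sequence lemma (in Section 4).** The weighted error accumulated before a round is at most a fixed multiple of that round's averaging weight. The rate follows by iterating this one inequality.

## 2 Setups

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathcal X\subset\mathbb R^m$, where $f_i:\mathbb R^m\to\mathbb R$ is the loss of client $i$. The assumptions are numbered as in the source paper.

**Assumption 1** (Convexity). *Each $f_i$ is convex and twice differentiable.*

**Assumption 2** (Domain). *$\mathcal X$ is closed and convex.*

**Assumption 3** (Minimizer). *$f$ attains its minimum $f^*$ over $\mathcal X$ at a point $\mathbf x^*$.*

**Assumption 4** (Lipschitz losses). *Each $f_i$ has Lipschitz constant $G>0$.*

**Assumption 5** (Heterogeneity). *For some $\zeta>0$, $\|\nabla f_i(\mathbf x)-\nabla f_j(\mathbf x)\|\le\zeta$ for all $\mathbf x,i,j$.*

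**Assumption 6** (Interpolation). *$\mathbf x^*$ minimizes every $f_i$ over $\mathcal X$.*

**Remark 1.** Since $\nabla(f-f_i)=\frac1n\sum_j(\nabla f_j-\nabla f_i)$, Assumption 5 makes $f-f_i$ a $\zeta$-Lipschitz function. This is our only use of it. We never use second derivatives.

**Remark 2.** The source paper includes Assumption 6 in its introduction and its Table 1, and its proof uses it through Lemmas 3 and 8. The printed theorem, however, lists only Assumptions 1–5. Appendix B.1 shows that the statement is false without Assumption 6, so we include it. Appendix B.2 proves the bound that survives without it.

## 3 Preliminaries

Section 3.1 recalls how distance-adaptive methods are analyzed. Section 3.2 states the algorithms and the theorem to be proved.

### 3.1 DoG and DoWG: the existing pattern of analysis

These analyses first bound a weighted sum of errors. They then need a round at which the accumulated weight is large relative to the current distance estimate, and they find it with a separate lemma on increasing sequences. The source paper imports Lemma 3 of Ivgi et al. (2023) for this purpose. Defazio & Mishchenko (2023, Lemma 11) prove a variant by induction. Moshtaghifar et al. (2025, Lemma A.1), following Liu & Zhou (2023), prove another using the AM–GM inequality. We keep the first stage of this pattern and use none of these lemmas.

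### 3.2 FedProxLoD and FedProxWLoD: algorithms and known rate

Let $p=1$ for FedProxLoD and $p=2$ for FedProxWLoD. Starting from $\mathbf x^{(0)}\in\mathcal X$ and $r_0,u_0>0$, round $t$ uses the proximal weight $\mu_t=\sqrt{u_t}/r_t^p$ and computes

$$
\mathbf x_i^{(t+1)}=\arg\min_{\mathbf y\in\mathcal X}\Big(f_i(\mathbf y)+\frac{\mu_t}{2}\|\mathbf y-\mathbf x^{(t)}\|^2\Big),\qquad \mathbf x^{(t+1)}=\frac1n\sum_{i=1}^n\mathbf x_i^{(t+1)}. \tag{1}
$$

Denote the mean optimal value of these subproblems by

$$
M_t=\frac1n\sum_{i=1}^n\Big(f_i(\mathbf x_i^{(t+1)})+\frac{\mu_t}{2}\|\mathbf x_i^{(t+1)}-\mathbf x^{(t)}\|^2\Big).
$$

The *loss difference* is $\Delta_{t+1}=\mu_t\max\{f(\mathbf x^{(t+1)})-M_t,\,0\}$, and the server sets

$$
r_{t+1}=\max\{r_t,\|\mathbf x^{(t+1)}-\mathbf x^{(0)}\|\},\qquad u_{t+1}=u_t+r_{t+1}^{2p-2}\Delta_{t+1}. \tag{2}
$$

Both sequences are nondecreasing. The averaged output is

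$$
\mathbf x_{\rm out}^{(k)}=\frac{\sum_{t<k}w_t\,\mathbf x^{(t+1)}}{\sum_{t<k}w_t},\qquad w_t=\min\Big\{\frac{\mu_t}{\mu_{t+1}},1\Big\}r_t^p=\frac{\sqrt{u_t}}{\max\{\mu_t,\mu_{t+1}\}}, \tag{3}
$$

where sums over $t$ start at $0$. These are the iteration and the output analyzed in Appendix C of the source paper. Its pseudocode deviates from them, as discussed in Appendix B.3 below.

The theorem concerns both the best averaged output and the best iterate. To treat them together, put

$$
E_T=\max\Big\{\min_{1\le k\le T}f(\mathbf x_{\rm out}^{(k)}),\ \min_{1\le k\le T}f(\mathbf x^{(k)})\Big\}-f^*\ \ge0 .
$$

Also write $d_t=\|\mathbf x^{(t)}-\mathbf x^*\|$ and $D_0=d_0$.

**Theorem 1** (Formal Theorem 2 of the source paper, with an explicit logarithmic factor). *Let Assumptions 1–6 hold, let $T\ge1$, and set*

$$
Q_p=\frac{2\sqrt{p+1}\,D_0^{2p-1}\sqrt{\zeta GT}}{r_0^p\sqrt{u_0}}.
$$

*If $r_0\le2D_0$, $u_0\le p\,r_0^{2p-2}\zeta GT$ and $T\ge2(1+\log Q_p)$, then*

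$$
E_T\le\frac{63\sqrt{\zeta G}\,D_0}{\sqrt T}\log(24Q_p)=\widetilde{\mathcal O}\Big(\frac{\sqrt{\zeta G}\,D_0}{\sqrt T}\Big).
$$

## 4 Proposed Analysis

We obtain Theorem 1 from one lemma and a stronger theorem. The complete proofs are in Appendix A.

**Main idea.** Everything we need about the clients is contained in a two-sided bound on $M_t$.

**Lemma 1.** *Under Assumptions 1–3 and 5, every round satisfies*

$$
f(\mathbf x^{(t+1)})-\frac{\zeta^2}{2\mu_t}\ \le\ M_t\ \le\ f^*+\frac{\mu_t}{2}\big(d_t^2-d_{t+1}^2\big).
$$

The upper bound is the classical proximal inequality (Güler, 1991; Asi & Duchi, 2019), averaged over clients as in the source paper. The lower bound absorbs a linear error into the proximal term. That device is standard in stochastic approximation (Lan, 2012; Davis & Drusvyatskiy, 2019), and Schaipp et al. (2026) bound a similar gap by a squared gradient norm. We apply it to the functions $f-f_i$, which are $\zeta$-Lipschitz and sum to zero. This is why neither client drift nor $G$ appears.

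**Convergence analysis.** Telescoping the upper bound shows that the weighted error before round $k$ is at most $5D_0r_k\sqrt{u_k}$. This step streamlines the corresponding calculation for DoG, DoWG and the source paper. The lower bound shows that the next weight $w_k$ is at least a fixed multiple of the same quantity $r_k\sqrt{u_k}$. A large error would therefore force this quantity to grow geometrically, beyond its upper bound. The resulting discrete Grönwall argument gives the following.

**Theorem 2** (Rate without Lipschitz losses). *Let Assumptions 1–3, 5 and 6 hold, and let $r_0\le2D_0$. For every $T\ge1$,*

$$
E_T\le6D_0H\big(\rho^{1/T}-1\big),\qquad\text{where}\quad H=\sqrt{\frac{u_0}{r_0^{2p-2}}+\frac{\zeta^2T}{2}},\quad \rho=\frac{6(2D_0)^pH}{r_0\sqrt{u_0}} .
$$

Note that $\rho\ge6$. Since $e^z-1\le2z$ on $[0,1]$, for $T\ge\log\rho$ we get

$$
E_T\le\frac{12D_0H\log\rho}{T}=\widetilde{\mathcal O}\Big(\frac{\zeta D_0}{\sqrt T}+\frac{D_0\sqrt{u_0}}{r_0^{p-1}\,T}\Big).
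$$

Under Assumption 4 one may take $\zeta\le2G$, and Theorem 1 follows from Theorem 2 by substitution.

## 5 Conclusion

The convergence of FedProxLoD and FedProxWLoD follows from a two-sided bound on $M_t$, a telescoping sum and a geometric recursion. The same argument shows that the leading term of the rate is governed by the heterogeneity $\zeta$, whatever the size of the gradients.

## A Convergence Analysis for FedProxLoD and FedProxWLoD

### A.1 Proof of Lemma 1

Abbreviate $\mathbf x=\mathbf x^{(t)}$, $\mathbf y_i=\mathbf x_i^{(t+1)}$ and $\mu=\mu_t$.

*Lower bound.* By Remark 1 and the inequality $\zeta a\le\frac\mu2a^2+\frac{\zeta^2}{2\mu}$,

$$
f(\mathbf y_i)\le f_i(\mathbf y_i)+(f-f_i)(\mathbf x)+\frac\mu2\|\mathbf y_i-\mathbf x\|^2+\frac{\zeta^2}{2\mu}.
$$

Average over $i$. The terms $(f-f_i)(\mathbf x)$ cancel, and $f(\mathbf x^{(t+1)})\le\frac1n\sum_i f(\mathbf y_i)$ by convexity.

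*Upper bound.* The objective in (1) is $\mu$-strongly convex and $\mathbf y_i$ minimizes it over $\mathcal X$. Comparing its values at $\mathbf y_i$ and $\mathbf x^*$ gives

$$
f_i(\mathbf y_i)+\frac\mu2\|\mathbf y_i-\mathbf x\|^2\le f_i(\mathbf x^*)+\frac\mu2d_t^2-\frac\mu2\|\mathbf y_i-\mathbf x^*\|^2 .
$$

Average over $i$ and use $d_{t+1}^2\le\frac1n\sum_i\|\mathbf y_i-\mathbf x^*\|^2$. $\square$

### A.2 Proof of Theorem 2

*Step 1: a priori bounds.* The lower bound in Lemma 1 gives $\Delta_{t+1}\le\zeta^2/2$. By (2) and the monotonicity of $r_t$,

$$
\sqrt{u_t}\le r_t^{p-1}H,\quad\text{that is,}\quad \mu_t\le H/r_t\qquad(0\le t\le T). \tag{4}
$$

Assumption 6 gives $M_t\ge f^*$, so the upper bound yields $d_{t+1}\le d_t\le D_0$. Hence $r_t\le2D_0$.

*Step 2: telescoping.* Let $e_t=f(\mathbf x^{(t)})-f^*$. By the upper bound and the definition of $\Delta_{t+1}$,

$$
e_{t+1}\le\frac{\mu_t}{2}\big(d_t^2-d_{t+1}^2\big)+\frac{\Delta_{t+1}}{\mu_t}. \tag{5}
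$$

From (3), $w_t\mu_t\le\sqrt{u_t}$ and $w_t/\mu_t\le r_t^p/\mu_{t+1}\le r_{t+1}^{2p}/\sqrt{u_{t+1}}$. So for $t<k$,

$$
\begin{aligned}
w_te_{t+1}&\le\frac{\sqrt{u_t}}{2}\big(d_t^2-d_{t+1}^2\big)+r_{t+1}^2\,\frac{u_{t+1}-u_t}{\sqrt{u_{t+1}}}\\
&\le D_0\sqrt{u_k}\,(d_t-d_{t+1})+4D_0r_k\big(\sqrt{u_{t+1}}-\sqrt{u_t}\big).
\end{aligned}
$$

The second line applies $a^2-b^2\le2a(a-b)$ to both terms and uses Step 1. Summing over $t<k$ and using $d_0-d_k\le\|\mathbf x^{(k)}-\mathbf x^{(0)}\|\le r_k$, we obtain

$$
\sum_{t<k}w_te_{t+1}\le5D_0r_k\sqrt{u_k}. \tag{6}
$$

*Step 3: geometric growth.* For $1\le k\le T$, the weighted mean of $e_1,\dots,e_k$ is at least their minimum. By convexity it is also at least $f(\mathbf x^{(k)}_{\rm out})-f^*$. It is therefore at least $E_T$, and (6) gives

$$
V_k:=D_0r_0\sqrt{u_0}+E_T\sum_{t<k}w_t\ \le\ 6D_0r_k\sqrt{u_k}\qquad(0\le k\le T).
$$

For $k<T$, both $\mu_k$ and $\mu_{k+1}$ are at most $H/r_k$ by (4). Thus (3) gives $w_k\ge r_k\sqrt{u_k}/H\ge V_k/(6D_0H)$, and

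$$
V_{k+1}=V_k+E_Tw_k\ge\Big(1+\frac{E_T}{6D_0H}\Big)V_k .
$$

Iterating, and using $r_T\sqrt{u_T}\le(2D_0)^pH$ from Step 1,

$$
\Big(1+\frac{E_T}{6D_0H}\Big)^T\le\frac{V_T}{V_0}\le\frac{6r_T\sqrt{u_T}}{r_0\sqrt{u_0}}\le\rho .
$$

Take $T$-th roots. $\square$

### A.3 Proof of Theorem 1

By Assumption 4, we may apply Theorem 2 with $\min\{\zeta,2G\}$ in place of $\zeta$. The square of this number is at most $2\zeta G$, so $H\le\sqrt{(p+1)\zeta GT}$. It follows that $\rho\le6Q_1$ for $p=1$ and $\rho\le12(r_0/D_0)Q_2$ for $p=2$. In both cases $\rho\le24Q_p$.

Since $\log Q_p\le T/2-1$, the number $z=(\log\rho)/T$ satisfies $0<z\le\log24-\frac12<2.7$. On this range $e^z-1\le6z$. Hence

$$
E_T\le\frac{36D_0H\log\rho}{T}\le\frac{63\sqrt{\zeta G}\,D_0}{\sqrt T}\log(24Q_p).\qquad\square
$$

## B On the Statement of the Theorem

This appendix justifies the formulation in Sections 2 and 3.2. Appendix A does not depend on it. In both examples, $\mathcal X=\mathbb R$ and $\phi(x)=\sqrt{1+x^2}$.

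### B.1 Interpolation cannot be omitted

Take $f_1(x)=2\phi(x)+x$ and $f_2(x)=-x$. Then $f=\phi$ and $x^*=0$, and Assumptions 1–5 hold with $G=3$ and $\zeta=4$. Let $x^{(0)}=r_0=1$ and $u_0=T^{-2}$. Since $Q_p=\mathcal O(T^{3/2})$, the three numerical conditions of Theorem 1 hold for large $T$. The claimed error would be $\mathcal O(\log T/\sqrt T)$.

Suppose $x^{(t)}\ge1$. Client 1 returns a point between $x^{(t)}$ and its minimizer $-1/\sqrt3$, and client 2 returns $x^{(t)}+1/\mu_t$. Hence $x^{(t+1)}\ge1/(2\mu_t)$. In particular, $x^{(1)}\ge T/2$ and $r_1\ge T/2-1$.

Inequality (4) does not use Assumption 6, and here $H\le3\sqrt T$. For $T\ge150$, induction gives

$$
x^{(t+1)}\ge\frac{r_1}{2H}\ge\frac{T-2}{12\sqrt T}\ge1\qquad(1\le t<T).
$$

Every iterate and every average thus has error at least $\sqrt2-1$, for both algorithms.

### B.2 The bound without interpolation

**Proposition 1.** *Let Assumptions 1–3 and 5 hold, and let $R\ge\max\{r_0/2,d_0,\dots,d_T\}$. Then the bound of Theorem 2 holds with $D_0$ replaced by $R$ and both factors $6$ replaced by $9$.*

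*Proof.* Inequalities (4) and (5) remain valid, and $r_t\le2R$ for $t\le T$. Put $s_t=\sqrt{u_t}$, $s_{-1}=0$ and $b_t=w_t\mu_t$. Since $\mu_t/\mu_{t+1}\ge s_t/s_{t+1}$, we have $0\le s_t-b_t\le s_{t+1}-s_t$. Also, $|d_t^2-d_l^2|\le4Rr_k$ for $t,l\le k\le T$. Therefore

$$
\sum_{t<k}b_t(d_t^2-d_{t+1}^2)=\sum_{t<k}(s_t-s_{t-1})(d_t^2-d_k^2)-\sum_{t<k}(s_t-b_t)(d_t^2-d_{t+1}^2)\le8Rr_ks_k .
$$

The distance terms in (5) thus contribute at most $4Rr_ks_k$ to $\sum_{t<k}w_te_{t+1}$. The loss-difference terms contribute at most $4Rr_ks_k$, as in Step 2. So (6) holds with $8R$ in place of $5D_0$, and Step 3 applies with $V_0=Rr_0\sqrt{u_0}$. $\square$

In particular, if $D_0$ is read as a bound on the diameter of $\mathcal X$, the substitution in Appendix A.3 gives the rate of Theorem 1 under Assumptions 1–5 alone, with different absolute constants.

### B.3 The pseudocode of the source paper

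Algorithm 1 of the source paper differs from that paper's analysis in three places:

- Line 2 inverts $\mu_0$.
- Lines 16 and 20 use different averaging weights from those in the formal theorem.
- Line 6 centers the proximal step at the best averaged output so far, $c_t$, instead of at $\mathbf x^{(t)}$.

We follow the analysis, because the rate fails for the pseudocode as printed. To see this, take all $f_i=\phi$, $G=\zeta=1$, $x^{(0)}=r_0=1$ and $u_0=81$. All hypotheses of Theorem 1 hold for large $T$. The loss differences vanish and all points stay in $(0,1]$. Hence every averaging weight equals $1$, and $\mu_t=9$ for $t\ge1$.

For $t\ge1$, optimality gives $c_t=x^{(t+1)}+\phi'(x^{(t+1)})/9$, so $0.9c_t\le x^{(t+1)}<c_t$. By induction $c_t$ is the current average, and

$$
c_{t+1}=\frac{tc_t+x^{(t+1)}}{t+1}\ge\Big(1-\frac{0.1}{t+1}\Big)c_t .
$$

Thus $c_T=\Omega(T^{-0.1})$, and every iterate and average up to round $T$ has error $\Omega(T^{-0.2})$.

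## C Limitations and Future Work

Like the original theorem, our results concern convex losses, exact proximal steps and exact evaluation of the global loss. They do not cover the stochastic local solvers used in the experiments of the source paper. The lower bound in Lemma 1 does not use optimality of the client points, so it may be a useful starting point for an inexact analysis.
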